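\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\lb}[1]{\langle_{#1}\,}
\newcommand{\rb}[1]{\rangle_{#1}\,}
\newcommand{\tg}[1]{{\bullet}_{#1}\,}

\title{\textbf{Railcar Shunting with Ladder Costs:\\ No Approximation Scheme for a Single Train Unless $\mathcal P=\mathcal{NP}$}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a flat freight yard, a locomotive forms outbound trains by moving strings of railcars between dead-end tracks that branch from a common ladder. Zhao, Geunes, and Nie model this task as the railcar shunting problem. Their $\mathcal{NP}$-hardness theorem uses a specially built asymmetric cost matrix, while their computations charge $|i-j|$ for a move from track $i$ to track $j$. We establish limits on what can be achieved for costs of the second kind, assuming that track lengths do not bind and that the number of tracks is part of the input. With cost $|i-j|$, the problem has no polynomial-time approximation scheme unless $\mathcal P=\mathcal{NP}$, even if all cars start as one train on the only classification track. The same holds for every nondecreasing function of distance that grows at least linearly. Among positive nondecreasing functions of distance, the constants give a problem solvable in linear time, and every other function gives an $\mathcal{NP}$-hard problem. For cost $|i-j|$ we also give a 3-approximation algorithm, whose ratio is 2 on a single train of outbound cars, and we determine the time horizon needed by the published mixed-integer program on trains of $n$ groups bound for tracks $1,\dots,n$. A horizon of $2n$ always suffices. For fixed $0<\alpha\le1$, a horizon of $(2-\alpha)n$ loses a factor polynomial in $n$ on almost all such trains, and the published horizon can lose a factor of $n/8$.
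\end{abstract}

\section{Introduction}
Rail freight depends on yards in which arriving cars are regrouped by destination. In a flat yard this work is done by a locomotive, which pulls a string of cars out of one track and pushes it into another. The tracks branch from a common ladder, so the effort of a move depends on how far apart its two tracks are. A planner must choose a cheap sequence of moves that brings every outbound car to its departure track.

\citet{ZGN} formalize this task as the railcar shunting problem (RSP). They give a mixed-integer programming (MIP) model, a dynamic program (DP), and a heuristic, and they state that the RSP is $\mathcal{NP}$-hard with four or more sorting tracks. In their hard instances, certain moves are free while the reverse moves are expensive. The instances they solve are different: a move from track $i$ to track $j$ costs $|i-j|$, and every track can hold all of the cars. Their theorem leaves open whether this version is hard at all.

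There are reasons to suspect that it is easy. If all moves cost the same, then dropping off the groups one after another is optimal. On a ladder, an optimal plan can be assumed to use only moves between neighboring tracks, and these also all cost the same. We show that the problem is nevertheless hard, even to approximate.

Throughout, track lengths do not bind and the number of tracks is part of the input. The contributions are as follows.

\begin{itemize}
\item \textbf{Hardness of Approximation}: For cost $|i-j|$, there is an $\varepsilon>0$ such that it is $\mathcal{NP}$-hard to tell whether a single train of $n$ outbound groups can be distributed at cost $n$ or needs cost at least $(1+\varepsilon)n$. The yard has just one classification track. The result extends to all nondecreasing costs of at least linear growth, such as a fixed charge plus distance (Theorem~\ref{th:hard}).

\item \textbf{A Dichotomy for Distance-Based Costs}: Let the cost be a fixed positive nondecreasing function of $|i-j|$. If the function is constant, the RSP is solvable in linear time. Otherwise it is $\mathcal{NP}$-hard, and under the exponential time hypothesis (ETH) it cannot be solved in time $2^{o(n)}$ (Proposition~\ref{pr:uniform} and Theorem~\ref{th:hard}).

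\item \textbf{A Constant-Factor Guarantee}: For cost $|i-j|$, a sweep along the ladder is within a factor 3 of optimal, and within a factor 2 on a single train of outbound groups (Theorem~\ref{th:sweep}). Thus a constant factor is attainable, but it cannot be brought arbitrarily close to 1 unless $\mathcal P=\mathcal{NP}$.

\item \textbf{A Sharp Time Horizon}: For cost $|i-j|$ and trains of $n$ groups bound for tracks $1,\dots,n$, the MIP model is exact with $2n$ periods, and the constant 2 cannot be lowered. The published rule allots $n$ periods and can lose a factor of $n/8$ (Proposition~\ref{pr:example} and Theorem~\ref{th:horizon}).
\end{itemize}

Section~\ref{sec:lit} reviews earlier work, and Section~\ref{sec:def} defines the problem. Section~\ref{sec:complexity} presents the reduction. Section~\ref{sec:sweep} describes the sweep, Section~\ref{sec:horizon} treats the time horizon, and Section~\ref{sec:conclusion} lists open questions. Proofs appear in the appendices.

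\section{Literature Review}\label{sec:lit}
\citet{Boysen} survey shunting problems. We discuss three lines of work: sorting with stacks, locomotive shunting with batch moves, and sorting by transpositions.

In classical stack sorting, items move one at a time. \citet{EI} relate sorting with parallel stacks to coloring circle graphs, a problem studied by \citet{Unger}. \citet{KL} show that the number of shuffles is hard to approximate with four or more stacks. \citet{Geft} proves that rearranging labeled items is $\mathcal{NP}$-hard even with stacks of depth three. These results rest on a limited number or depth of stacks. In our setting the stacks are unbounded, a move may carry any number of items, and each destination has its own track.

The work closest to ours is that of \citet{ZGN}, whose hardness argument starts from the stack sorting problem above. \citet{ZGa} extend the RSP to two-sided yards and inherit hardness from the one-sided case. \citet{ZGb} minimize the number of moves when departure tracks are not assigned in advance, and obtain hardness from the water sorting puzzle, in which capacities are finite. \citet{Blackburn} studies order-preserving shunting moves on tracks of limited length. To our knowledge, no earlier paper proves hardness or an approximation guarantee for the RSP with cost $|i-j|$.

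Our reduction borrows from genome rearrangement. Numbering the pieces of a sequence so that one cut dictates the next is the idea behind the cycle graph of \citet{BP}. \citet{BFR} prove that sorting by transpositions is $\mathcal{NP}$-hard by means of words from which triples of letters are deleted while two factors are exchanged. The operations of Section~\ref{sec:word} are a variant of those steps. As in their reduction, the true literals are processed first and the false ones are cleared afterward. Their theorem is not used here. A shunting plan may interleave partly finished operations on many tracks, and we must control such plans even when they exceed the lower bound by a linear amount. Finally, Section~\ref{sec:horizon} counts plans up to the order of independent moves, in the spirit of \citet{STT}.

\section{Problem Definition}\label{sec:def}
We view each track as a stack whose bottom is the dead end and whose top is the switch end. Contents are listed from bottom to top. Our track numbering is the mirror image of that in \citet{ZGN}.

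\begin{definition}[\textbf{Ladder RSP}]
Fix a positive nondecreasing function $h$ on the positive integers. The tracks of an instance are consecutive integers. Those numbered at most $0$ are classification tracks, and $1,\dots,D$ are departure tracks. There are $n$ car groups, initially stacked on the classification tracks. Each \emph{outbound} group has a destination among the departure tracks. The remaining groups, which form the set $G_N$, may end on any classification track. A \emph{move} transfers any number of top groups from a track $i$ to the top of another track $j$, preserving their order. Its \emph{length} is $|i-j|$ and its cost is $h(|i-j|)$. A \emph{plan} is a sequence of moves that leaves every group on an admissible track. The least cost of a plan is $\OPT$.
\end{definition}

As in the original model, moves are allowed between any two tracks, including departure tracks. The experiments of \citet{ZGN} use $h(d)=d$.

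The \emph{support} of a group is the group directly beneath it, or the dead end of its track if there is none. The lowest group carried by a move is its \emph{lead}. A move changes the support of its lead and of no other group.

The \emph{type} of an outbound group is its destination, and the dead end of departure track $j$ has type $j$. Groups in $G_N$ and dead ends of classification tracks have type $N$. At the end of a plan, every group has the same type as its support. A group for which this fails initially is \emph{misplaced}, and it must lead at least one move. Let $\beta$ be the number of misplaced groups.

\begin{definition}[\textbf{Single train}]
An instance is a \emph{single train} if all groups are outbound, all start on track $0$, and neighboring groups have different destinations.
\end{definition}

For a single train, $\beta=n$. The last move led by a group is its \emph{final} move, and all other moves are \emph{extra}. A final move puts its lead on its permanent support, which is either the dead end of its destination or a group with the same destination. A move of length $d$ has \emph{surcharge} $h(d)-h(1)$ if it is final, and $h(d)$ if it is extra. There are exactly $n$ final moves, so
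\begin{equation}\label{eq:surcharge}
\text{cost of a plan}=n\,h(1)+\text{sum of its surcharges}.
\end{equation}

\section{Complexity}\label{sec:complexity}
We first dispose of uniform costs.

\begin{proposition}\label{pr:uniform}
If $h$ is constant, then $\OPT=\beta\,h(1)$, and an optimal plan can be found in linear time.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:complexity}.
\end{proof}

For the rest of this section $h$ is not constant, and $r\ge1$ is defined by
\[
h(1)=\dots=h(r)<h(r+1).
\]
For $h(d)=d$ we have $r=1$. Let $F$ be a formula in conjunctive normal form with $m$ clauses, each on three distinct variables, in which every variable occurs. We construct a single train from $F$.

The idea is as follows. A move exposes the group beneath its lead. If that group shares its destination with just one other group, then only that other group can be put on it without surcharge. A train can therefore store prescribed sequences of moves, which we call programs. The planner chooses the order in which to run them. A program gets stuck when the two groups that it must couple are on the same track, and we use this to test clauses.

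\subsection{From a formula to a word}\label{sec:word}
An \emph{operation} $o$ consists of four letters $o_1,o_2,o_3,o_4$, which we abbreviate as
\[
\lb{o}=o_1o_4,\qquad \rb{o}=o_2,\qquad \tg{o}=o_3 .
\]
The operation is \emph{executable} in a word that has a factor $\lb{o}X\,\rb{o}$ with the \emph{target} $\tg{o}$ outside $X$. Executing it deletes this factor and replaces the target by $X$.

Each clause $C$ has a \emph{clause gadget} with four operations: $a,b,c$, one for each literal of $C$, and a \emph{test} $t$. The gadget is the word
\begin{equation}\label{eq:clause}
\lb{a}\lb{b}\lb{c}\rb{t}\rb{c}\rb{b}\rb{a}\tg{t}\lb{t}\tg{a}\tg{b}\tg{c}.
\end{equation}
Its test becomes executable once one of $a,b,c$ has been executed. For each clause $C$ and each variable $x$ of $C$, there is also a \emph{consistency gadget} with operations $p$ for $x$, $q$ for $\neg x$, and a test $t$. It is the word
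\begin{equation}\label{eq:cons}
\lb{p}\tg{t}\lb{t}\rb{p}\tg{q}\tg{p}\lb{q}\rb{t}\rb{q}.
\end{equation}
Its test is executable unless both $p$ and $q$ have been executed. Different gadgets use different letters.

The operations are divided into ordered lists called \emph{jobs}.
\begin{itemize}
\item The job of a literal lists its operations in consistency gadgets, followed by its operations in clause gadgets. Both literals of every variable have a job.
\item The job of a clause lists the test of its clause gadget, followed by the tests of its three consistency gadgets.
\end{itemize}
Each job has four further letters, which form its \emph{frame} $s_1s_4s_2s_3$. The \emph{program} of the job is the following sequence of letters: first $s_1,s_2$, then $o_1,o_2,o_3,o_4$ for each of its operations $o$ in turn, and last $s_3,s_4$.

Let $W$ be the concatenation of all frames, followed by all gadgets. Every letter of $W$ occurs in exactly one program. There are at most $7m$ jobs, so $W$ has at most $28m+16m+36m=80m$ letters.

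\subsection{From the word to a train}\label{sec:train}
Place a \emph{piece} before the first letter of $W$, between every two consecutive letters, and after the last letter. Write $\ell^-$ and $\ell^+$ for the pieces just before and just after a letter $\ell$. In the train, $\ell$ will be the coupling at which $\ell^+$ rests on $\ell^-$.

In each frame, the piece $s_1^+=s_4^-$ is a \emph{hub}. All other pieces are \emph{working} pieces. Whenever $\ell'$ directly follows $\ell$ in a program, set
\[
\sigma(\ell^-)=(\ell')^+ .
\]
This defines $\sigma$ on every working piece except the last piece of $W$.

\begin{table}[htbp]
\centering\small
\caption{The order in which $\sigma$ visits the pieces of each block of $W$. Piece $i$ follows the $i$th letter of the block, and piece $0$ precedes the block. The symbol $*$ stands for the pieces $o_1^+=o_4^-$ of the job's operations, in program order.}\label{tab:sigma}
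\begin{tabular}{lll}
\toprule
Block & Letters & Order of pieces\\
\midrule
Frame & $s_1s_4s_2s_3$ & $0,3,2,*,4$\\
Clause gadget & $a_1a_4b_1b_4c_1c_4t_2c_2b_2a_2t_3t_1t_4a_3b_3c_3$ & $0,10,13,2,9,14,4,8,15,6,11,7,16$\\
Consistency gadget & $p_1p_4t_3t_1t_4p_2q_3p_3q_1q_4t_2q_2$ & $0,6,10,3,11,7,2,5,8,12$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:sigma} is obtained by applying the definition of $\sigma$. The pieces missing from a gadget's row are exactly those of the form $o_1^+$, and each of these is visited in the frame of its job. The last piece of one block is the first piece of the next. Hence iterating $\sigma$ from the first piece lists every working piece once, say as $P_0,P_1,\dots,P_w$.

Let $M=2rm+1$. The train has three kinds of groups.
\begin{itemize}
\item For $i=1,\dots,M$, there is a group $g_i$ with destination $i$.
\item Each hub is one group, with destination $1$.
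\item Each working piece $P_i$ consists of a bottom group with destination $M+1+i$ and a top group with destination $M+2+i$.
\end{itemize}
Track $0$ is the only classification track. It holds $g_1,\dots,g_M$, followed by the pieces in the order of $W$. The departure tracks are $1,\dots,D$ with $D=M+w+2$, and each is the destination of some group. The key property is the following.
\begin{equation}\label{eq:twins}
\text{The top group of $P$ and the bottom group of $\sigma(P)$ share a destination that no other group has.}
\end{equation}
Since $\sigma(\ell^-)\ne\ell^+$, neighboring groups have different destinations, so the instance is a single train. Its size satisfies
\begin{equation}\label{eq:size}
D\le n\le M+2(80m+1)\le(2r+163)\,m .
\end{equation}

\begin{lemma}\label{le:complete}
If $F$ is satisfiable, then the train has a plan with $n$ moves, each of length one.
\end{lemma}
\begin{proof}
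See Appendix~\ref{app:complexity}.
\end{proof}

\subsection{Plans with small surcharge}\label{sec:sound}
Now consider an arbitrary plan for this train. A move is \emph{bad} if it is extra or has length greater than $r$. Equivalently, its surcharge is positive.

Divide the tracks $2,\dots,M$ into $m$ intervals of $2r$ tracks, called \emph{gates}. The \emph{residents} of a gate $I$ are the groups $g_i$ with $i\in I$. A bad move \emph{disturbs} $I$ if at least one of the following holds:
\begin{enumerate}
\item[(i)] the closed interval between its two tracks meets $I$;
\item[(ii)] its lead is a resident of $I$;
\item[(iii)] it puts its lead directly on a resident of $I$.
\end{enumerate}
An undisturbed gate forces the plan to separate the hubs from the working pieces before it can use any destination track of a working piece.

\begin{lemma}\label{le:gate}
Suppose that some gate is undisturbed. Then there is a $\tau^*$ such that none of the first $\tau^*$ moves ends on a track greater than $M$, and after these moves no track holds both a hub and a group of a working piece.
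\end{lemma}
\begin{proof}
See Appendix~\ref{app:complexity}.
\end{proof}

A group \emph{belongs} to a job if it is the top group of $\ell^-$ or the bottom group of $\ell^+$ for a letter $\ell$ in that job's program. No group belongs to two jobs. A job is \emph{clean} if none of its groups leads an extra move. For a letter $\ell$ of a clean job, the bottom group of $\ell^+$ leads exactly one move. Let $\tau(\ell)$ be the index of that move. The coupling $\ell$ is intact until then.

The next lemma says that a clean job runs as programmed, regardless of what happens to the other jobs. A working piece is \emph{unsplit} as long as its top group has not led a move, and a hub is always unsplit.

\begin{lemma}\label{le:job}
Let $\tau^*$ be as in Lemma~\ref{le:gate}, and let $\ell_1,\dots,\ell_k$ be the program of a clean job. Then
\[
\tau(\ell_1)<\dots<\tau(\ell_k)\le\tau^*.
\]
For $i\ge2$, move $\tau(\ell_i)$ permanently couples $\ell_i^+$ on top of $\ell_{i-1}^-$. Every piece $\ell_i^-$ stays unsplit during the first $\tau^*$ moves.
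\end{lemma}
\begin{proof}
See Appendix~\ref{app:complexity}.
\end{proof}

A clause is \emph{clean} if its own job and the jobs of all six literals of its variables are clean.

\begin{lemma}\label{le:assign}
If some gate is undisturbed, then there is a truth assignment that satisfies every clean clause.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:complexity}.
\end{proof}

Together with the known hardness of satisfiability, these lemmas give the main result.

\begin{theorem}\label{th:hard}
Let $h$ be positive, nondecreasing, and not constant. Consider single trains of $n$ groups in yards with one classification track and at most $n$ departure tracks.
\begin{enumerate}
\item[(a)] Deciding whether $\OPT=n\,h(1)$ is $\mathcal{NP}$-hard. Under ETH, it cannot be done in time $2^{o(n)}$.
\item[(b)] Suppose also that $h(d)\ge\gamma d$ for some $\gamma>0$ and all $d$. Then there is an $\varepsilon>0$ such that it is $\mathcal{NP}$-hard to distinguish $\OPT=n\,h(1)$ from $\OPT\ge(1+\varepsilon)\,n\,h(1)$.
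\end{enumerate}
In particular, the RSP with cost $|i-j|$ has no polynomial-time approximation scheme unless $\mathcal P=\mathcal{NP}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:complexity}.
\end{proof}

\section{Sweep Heuristic}\label{sec:sweep}
From here on, $h(d)=d$. Theorem~\ref{th:hard} cannot be strengthened to exclude all constant factors, as we now show. Assume that there is an outbound group. Let $k_0\le0$ be the least track that initially holds one, let $D'$ be the greatest destination, and put $\Lambda=D'-k_0$.

A \emph{run} consists of a misplaced group and the groups initially above it, up to but excluding the next misplaced group. There are $\beta$ runs. Each has a single type, and the heuristic never splits one.

The basic step is \emph{extraction}. Suppose that the top part of a source track is a block containing $s\ge1$ runs of some type, and that a neighboring target track holds only groups of that type. Write the block as $XRY$, where $R$ is one of these runs, and move $RY$ to the target. If $XY$ contains another such run, move $Y$ back and repeat. Otherwise move $X$ to the target. Empty moves are skipped. After at most $2s$ moves, the $s$ runs are in place on the target and the rest of the block lies above them.

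The sweep has three phases.
\begin{enumerate}
\item For $k=k_0,\dots,-1$, move the lowest outbound group on track $k$, with everything above it, to track $k+1$.
\item Consider the block on track $0$ that starts at the lowest outbound group. If it contains runs of type $N$, move it to track $1$ and extract these runs to track $0$.
\item For $j=1,\dots,D'$, take the block of undelivered groups on track $j-1$. If it contains runs of type $j$, extract them to track $j$. Otherwise move the block to track $j$.
\end{enumerate}

\begin{theorem}\label{th:sweep}
For $h(d)=d$, the sweep runs in polynomial time and costs at most $\Lambda+2\beta\le3\,\OPT$. On a single train it costs at most $2\,\OPT$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:bounds}.
\end{proof}

\section{Time Horizon of the MIP Model}\label{sec:horizon}
The MIP model of \citet{ZGN} finds the cheapest plan with at most $\mathcal T$ moves. Since every move costs at least one, Theorem~\ref{th:sweep} supplies a safe value of $\mathcal T$.

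\begin{corollary}\label{co:safe}
For $h(d)=d$, every optimal plan has at most $\Lambda+2\beta$ moves.
\end{corollary}

\citet{ZGN} instead take $\mathcal T$ to be the number of moves made by a drop-off heuristic, which is $n$ for a single train. To see what this restriction costs, consider \emph{permutation trains}. These are single trains whose destinations $\pi_1,\dots,\pi_n$ form a permutation of $1,\dots,n$, with $D=n$ and any number of additional empty classification tracks. The sweep makes at most two moves per group on such a train. Hence $\OPT\le2n$, and $\mathcal T=2n$ is safe.

For example, let $\pi=(4,1,2,3)$. With $\mathcal T=4$, every group leads exactly once. The bottom group must then travel directly from track $0$ to track $4$, so the cost is at least $7$. With five moves, we can move $(1,2,3)$ to track $1$, put group $4$ on top, and then advance one track at a time, at a total cost of $5$. This instance lies within the parameter ranges of the original experiments. The loss grows with $n$.

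\begin{proposition}\label{pr:example}
Let $h(d)=d$ and $\pi_0=0$. Every plan with $n$ moves for a permutation train costs at least $\frac12\sum_{i=1}^n|\pi_i-\pi_{i-1}|$. In particular, for $n=2k$ and $\pi=(k+1,1,k+2,2,\dots,2k,k)$, the MIP model with $\mathcal T=n$ has value at least $\frac n8\,\OPT$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:bounds}.
\end{proof}

A moderately longer horizon does not remove the loss.

\begin{theorem}\label{th:horizon}
Let $h(d)=d$. For all but a fraction $2^{1-n}$ of the $n!$ permutation trains, every plan costs more than $n^{2n/T}/1000$, where $T$ is its number of moves. For these trains:
\begin{enumerate}
\item[(a)] if $0<\alpha\le1$, every plan with at most $(2-\alpha)n$ moves costs more than $\frac1{2000}\,n^{\alpha/(2-\alpha)}\,\OPT$;
\item[(b)] every optimal plan has $2n-O(n/\log n)$ moves, so the sweep is within a factor $1+O(1/\log n)$ of optimal.
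\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:bounds}.
\end{proof}

\section{Conclusion and Future Research}\label{sec:conclusion}
When track lengths do not bind and the number of tracks may grow, any increase of cost with distance turns the RSP from a linear-time problem into an $\mathcal{NP}$-hard one. One train and one classification track suffice. For cost $|i-j|$, the problem can be approximated within a constant factor but has no approximation scheme unless $\mathcal P=\mathcal{NP}$. On permutation trains, the MIP model needs a horizon of $(2-o(1))n$ periods, about twice the published value.

Several questions remain. For a single train with cost $|i-j|$, the best polynomial-time ratio lies between $1+\varepsilon$ and $2$ unless $\mathcal P=\mathcal{NP}$, and our $\varepsilon$ is very small. For sublinear $h$ we prove only $\mathcal{NP}$-hardness, because one cheap long move can disturb every gate. Finally, the DP of \citet{ZGN} has $2^{O(n\log n)}$ states when there are $O(n)$ tracks, while our bound under ETH excludes only time $2^{o(n)}$. We do not know whether time $2^{O(n)}$ is achievable.

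\appendix
\section{Proofs of the Complexity Results}\label{app:complexity}

\begin{proof}[\textbf{Proof of Proposition~\ref{pr:uniform}}]
At least $\beta$ moves are needed. To attain this number, treat the classification tracks one at a time. Take the misplaced groups of track $k$ from bottom to top. Move each, with everything above it, to its destination, or back to track $k$ if it has type $N$.

The first of these groups is outbound, and its move leaves only groups of type $N$ on track $k$. Each later one differs in type from its predecessor, so it is sent to a track other than its current one. Each move leaves behind only groups that are on an admissible track. This gives a plan with $\beta$ moves, each specified by its lead and its two tracks.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{le:complete}}]
Fix a satisfying assignment. Order the jobs with the true literals first, the clauses next, and the false literals last.

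\emph{Every operation is executable in its turn.} An execution rearranges only its own gadget, and it never separates two neighboring letters of another operation. Thus $o_1o_4$ remains a factor until $o$ is executed, and so does $\tg{t}\lb{t}$ for a test $t$. A test is therefore executable exactly when $\lb{t}$ precedes $\rb{t}$, and executing it merely deletes its letters.

In a clause gadget~\eqref{eq:clause}, the brackets of the unexecuted operations among $a,b,c$ are properly nested. None of these bracket pairs encloses a target or $\tg{t}\lb{t}$. Both properties are preserved, since executing $a$, $b$, or $c$ carries a properly nested segment to a position outside all these pairs. Hence $a,b,c$ are executable in any order, and $\tg{t}\lb{t}$ stays to the left of their remaining targets. The first of them to be executed carries $\rb{t}$ to its target, and later ones can only carry it to another target. The clause has a true literal, so its test is executable in its turn.

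In a consistency gadget~\eqref{eq:cons}, the order is $p,t,q$ or $q,t,p$. The successive words are
\begin{align*}
p,t,q:&\qquad \tg{q}\tg{t}\lb{t}\lb{q}\rb{t}\rb{q}\quad\longrightarrow\quad \tg{q}\lb{q}\rb{q}\quad\longrightarrow\quad\text{empty},\\
q,t,p:&\qquad \lb{p}\tg{t}\lb{t}\rb{p}\rb{t}\tg{p}\quad\longrightarrow\quad \lb{p}\rb{p}\tg{p}\quad\longrightarrow\quad\text{empty}.
\end{align*}

\emph{The moves.} Move the whole train to track $1$, and then move everything above $g_1$ to track $2$. To \emph{pull} a letter $\ell$ means to move $\ell^+$, with everything above it, to the other one of tracks $1$ and $2$. This destroys the letter, and the new coupling is not a letter. We pull the letters of each program in order, taking the jobs in the order above.

Describe a state by the pair (letters on track $2$, letters on track $1$). A job begins with
\[
(A\,s_1s_4s_2s_3B,\ \emptyset)\xrightarrow{s_1}(A,\ s_4s_2s_3B)\xrightarrow{s_2}(A\,s_3B,\ s_4).
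\]
For an executable operation $o$, write the word on track $2$ as $Y\,o_1o_4X\,o_2Z$, where $YZ=Y'o_3Z'$. Its four pulls give
\begin{align*}
(Y\,o_1o_4X\,o_2Z,\ s_4)&\xrightarrow{o_1}(Y,\ s_4o_4X\,o_2Z)\xrightarrow{o_2}(YZ,\ s_4o_4X)\\
&\xrightarrow{o_3}(Y',\ s_4o_4XZ')\xrightarrow{o_4}(Y'XZ',\ s_4),
\end{align*}
which is precisely the execution of $o$. The job ends with
\[
(A\,s_3B',\ s_4)\xrightarrow{s_3}(A,\ s_4B')\xrightarrow{s_4}(AB',\ \emptyset).
\]
The first pull puts the job's hub on track $1$, and the last removes everything above that hub. Between jobs, track $1$ therefore holds only $g_1$ and hubs.

Within a program the pulls alternate in direction. If $\ell'$ follows $\ell$, then pulling $\ell'$ puts $(\ell')^+=\sigma(\ell^-)$ on the piece $\ell^-$ that was just exposed. After all jobs, track $2$ consequently holds $g_2,\dots,g_M,P_0,\dots,P_w$ in this order, which is sorted by destination. For $j=3,\dots,D$, move the lowest group with destination $j$, with everything above it, from track $j-1$ to track $j$. This completes the plan.

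All moves have length one. The first two are led by $g_1$ and $g_2$. The pulls are led by the hubs and the bottom groups of $P_1,\dots,P_w$, once each. The remaining moves are led by the remaining groups, once each. There are thus $n$ moves.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{le:gate}}]
Let $I=\{u,\dots,v\}$ be undisturbed, where $v=u+2r-1$. Call every group that is not a resident of $I$ a \emph{passenger}. For $i\in I$, the resident $g_i$ is the only group with destination $i$. Conditions (i)--(iii) give three facts.
\begin{itemize}
\item Each resident $g_i$ leads exactly one move, and that move puts it on the dead end of track $i$.
\item A move onto an empty track $i\in I$ is final, so its lead is $g_i$.
\item No move puts its lead directly on a resident. An extra move of this kind would disturb $I$, and a final move would need a second group with that resident's destination.
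\end{itemize}
By the third fact, for $u\le i<v$ the only group ever directly above $g_i$ is $g_{i+1}$. Hence a nonempty track $i\in I$ begins with $g_i,g_{i+1},\dots,g_k$ for some $k\le v$, and it holds further groups only if $k=v$. In particular, every passenger on a track of $I$ is on the same track as $g_v$.

A move that takes $g_v$ away from a track $i\in I$ is led by some resident $g_j$ with $j>i$, and so it ends on track $j$. Once $g_v$ is on a track of $I$, it therefore remains in $I$ and its track number never decreases.

Some move ends on a track greater than $v$. Let the first such move have index $\tau^*+1$. Its interval meets $I$, so its length is at most $r$. It thus starts on a track of $I$ numbered at least $v+1-r=u+r$. Its lead is a passenger by the first fact, so $g_v$ is on that track after move $\tau^*$.

From then on, every passenger is on a track less than $u$ or on a track at least $u+r$. A move between these two ranges would have length greater than $r$ and would disturb $I$. So every passenger is already in the range that contains its destination. After move $\tau^*$, the hubs are on tracks less than $u$, and the groups of working pieces are on tracks at least $u+r$. None of the first $\tau^*$ moves ends beyond $v$, and $v\le M$.
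\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{le:job}}]
The last letter $\ell_k=s_4$ couples a working piece to a hub. By Lemma~\ref{le:gate}, $\tau(\ell_k)\le\tau^*$.

Suppose that $i\ge2$ and $\tau(\ell_i)\le\tau^*$. Move $\tau(\ell_i)$ is final, and its lead is the bottom group of $\ell_i^+=\sigma(\ell_{i-1}^-)$. The destination of this group exceeds $M$, so the move does not end on that track. By~\eqref{eq:twins}, the move must put the lead permanently on the top group of $\ell_{i-1}^-$. That group has to be exposed beforehand, so the coupling $\ell_{i-1}$ is already broken. Thus $\tau(\ell_{i-1})<\tau(\ell_i)$. Downward induction on $i$ proves the first two assertions.

For $i<k$, the top group of $\ell_i^-$ therefore ends beneath the only other group with its destination. Its permanent support is then the dead end of that destination track. Since it belongs to a clean job, it leads just one move. This move ends on a track greater than $M$, so its index exceeds $\tau^*$. Hence $\ell_i^-$ stays unsplit during the first $\tau^*$ moves. The remaining piece $\ell_k^-$ is a hub.
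\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{le:assign}}]
Let $C$ be a clean clause and let $t$ be one of its four tests. Every letter in the gadget of $t$ lies in the program of a clean job. Consider the state just before move $\tau(t_2)$. By Lemma~\ref{le:job}:
\begin{itemize}
\item the piece $\ell^-$ is unsplit for every letter $\ell$ of the gadget;
\item the coupling $t_3$ is intact, since $\tau(t_3)>\tau(t_2)$;
\item the pieces $t_2^+$ and $t_1^-$ are on different tracks, since the move puts the former on the latter.
\end{itemize}

Suppose first that $t$ is the test of the clause gadget, and write $\tau_C=\tau(t_2)$. The gadget contains the factor $t_2c_2b_2a_2t_3t_1$. If $c_2,b_2,a_2$ were all intact, then the pieces
\[
t_2^+=c_2^-,\quad b_2^-,\quad a_2^-,\quad t_3^-,\quad t_1^-
\]
would be coupled in sequence on one track, which is a contradiction. So $\tau(o_2)<\tau_C$ for some $o\in\{a,b,c\}$. Let $\lambda(C)$ be the literal of $C$ to which one such $o$ belongs.

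Suppose next that $t$ is the test of a consistency gadget. We claim that
\begin{equation}\label{eq:notboth}
\tau(p_4)<\tau(t_2)\quad\text{and}\quad\tau(q_4)<\tau(t_2)\quad\text{cannot both hold.}
\end{equation}
If they did, then $q_3^+$ would already rest on $q_2^-$, and $p_4^+$ would already rest on $p_3^-$. By the letter order in Table~\ref{tab:sigma}, the pieces
\[
t_2^+=q_2^-,\quad q_3^+=p_3^-,\quad p_4^+=t_3^-,\quad t_3^+=t_1^-
\]
would again be coupled in sequence on one track. This proves~\eqref{eq:notboth}.

Now suppose that $\{\lambda(C),\lambda(C')\}=\{x,\neg x\}$ for clean clauses $C$ and $C'$, named so that $\tau_C\le\tau_{C'}$. The jobs of $x$ and $\neg x$ have each begun an operation in a clause gadget before move $\tau_{C'}$. Both jobs have therefore finished all of their operations in consistency gadgets by then. The job of $C'$ performs its consistency test for $x$ after move $\tau_{C'}$, which contradicts~\eqref{eq:notboth}.

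Thus no two of the literals $\lambda(C)$ are complementary. Setting all of them true satisfies every clean clause.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:hard}}]
(a) The construction takes polynomial time. If $F$ is satisfiable, then $\OPT=n\,h(1)$ by Lemma~\ref{le:complete} and~\eqref{eq:surcharge}. Conversely, a plan of this cost has no bad move. Every gate is then undisturbed and every clause is clean, so $F$ is satisfiable by Lemma~\ref{le:assign}.

Under ETH, 3-SAT with $m$ clauses cannot be solved in time $2^{o(m)}$ \citep{IPZ}. Padding the clauses to exactly three distinct variables increases $m$ by at most a constant factor, and $n=O(m)$ by~\eqref{eq:size}. This gives the bound under ETH.

(b) We use the following result of \citet[Proposition~2.1.2]{Feige}. Consider formulas in which every clause has three distinct variables and every variable occurs in exactly five clauses. There is a $\delta>0$ for which it is $\mathcal{NP}$-hard to distinguish satisfiable formulas of this kind from those in which every assignment leaves at least $\delta m$ clauses unsatisfied.

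In the satisfiable case, $\OPT=n\,h(1)$. In the other case, consider any plan.

Suppose that some gate is undisturbed. By Lemma~\ref{le:assign}, at least $\delta m$ clauses are not clean. An extra move spoils the cleanness of at most one job, and hence of at most five clauses. The total surcharge is therefore at least $\delta m\,h(1)/5$.

Suppose instead that all $m$ gates are disturbed. A bad move of length $d$ disturbs at most $d+1$ gates through (i) and at most two more through (ii) and (iii). This is at most $4d$ gates in all. Put $\theta=1-h(1)/h(r+1)>0$. The surcharge of the move is at least $\theta h(d)$, because either it is extra or $h(d)\ge h(r+1)$. As $\theta h(d)\ge\theta\gamma d$, the total surcharge is at least $\theta\gamma m/4$.

By~\eqref{eq:surcharge} and~\eqref{eq:size}, we obtain $\OPT\ge(1+\varepsilon)\,n\,h(1)$ with
\[
\varepsilon=\frac1{2r+163}\,\min\Bigl\{\frac\delta5,\ \frac{\theta\gamma}{4h(1)}\Bigr\}.\qedhere
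\]
\end{proof}

\section{Proofs for the Sweep and the Time Horizon}\label{app:bounds}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:sweep}}]
After the first two phases, all outbound groups form a block on top of track $0$, and every group in $G_N$ is on a classification track outside this block. After step $j$ of the third phase, the groups with destinations at most $j$ are delivered, and the other outbound groups lie on top of track $j$. So the sweep produces a plan, and it clearly runs in polynomial time.

All of its moves have length one. Let $e\le D'-1$ be the number of tracks in $1,\dots,D'$ that are the destination of no group. The first phase makes $-k_0$ moves, and extractions make at most $2\beta$ in total. There are at most $1+e$ other moves. The cost is thus at most $-k_0+2\beta+D'=\Lambda+2\beta$.

We know that $\OPT\ge\beta$. Moreover, every plan crosses each of the $\Lambda$ gaps between consecutive tracks from $k_0$ to $D'$. An outbound group from track $k_0$ crosses those up to track $1$, and a group bound for $D'$ crosses the rest. Hence $\OPT\ge\Lambda$, which gives the factor $3$.

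On a single train the first two phases are empty, and the cost is at most $2n+e$. In an optimal plan, replace each move of length $d$ by $d$ moves of length one that carry the same groups. This changes neither the cost nor the outcome. Each of the $e$ tracks counted above now receives a move onto its dead end, and that move is extra. Thus $\OPT\ge n+e$, which gives the factor $2$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{pr:example}}]
For each track $i$, consider the closed walk on the number line that starts at $i$, visits the destinations of its groups from bottom to top, and returns to $i$. Let $\Phi$ be the total length of these walks. Initially $\Phi\ge\sum_i|\pi_i-\pi_{i-1}|$, and at the end $\Phi=0$.

In a plan with $n$ moves, every move is final. A move from track $i$ to track $j$ therefore has a lead with destination $j$, and track $j$ is empty beforehand. Let $y$ be the destination of the group beneath the lead, with $y=i$ if there is none. Let $z$ be the destination of the highest group moved. The move decreases $\Phi$ by
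\[
|y-j|-|y-i|+|z-i|-|z-j|\le2|i-j|.
\]
Summing over the moves proves the first claim. For the stated permutation, all $n$ differences are at least $k=n/2$. The cost is thus at least $n^2/4$, whereas $\OPT\le2n$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:horizon}}]
Every plan has at least $n$ moves. Fix $T\ge n$ and $Q>0$. We bound the number of permutations that have a plan with $T$ moves and cost at most $Q$, by giving each a short description.

Moves on disjoint pairs of tracks commute. We may therefore list the moves in any order that preserves their order on each track. To choose such an order, keep a stack of moves and a counter $k$, initially $1$. A move is \emph{pending} until it has been listed. Each move on the stack has a \emph{near} track and a \emph{far} track. Repeat the following until $k=n+1$.
\begin{itemize}
\item Suppose that the stack is empty. If a pending move involves track $k$, push the earliest one, with near track $k$. Otherwise increase $k$.
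\item Suppose that the top move of the stack has far track $j$. If it is the earliest pending move involving $j$, pop it and list it. Otherwise push the earliest pending move involving $j$, with near track $j$.
\end{itemize}
A pushed move is earlier than all moves beneath it on the stack, so no move is pushed twice. A move is listed only when it is the earliest pending move on both of its tracks, so the order on each track is preserved.

Every move is listed. Otherwise, consider the latest move that is still pending at the end. It involves none of the tracks $1,\dots,n$, so it ends on a classification track. A later move must empty that track, and that move would also be pending, which is a contradiction.

The procedure thus takes $2T+n$ steps. We record the following data:
\begin{itemize}
\item which steps are pushes, with at most $2^{2T+n}$ possibilities;
\item for each push, the side of the near track on which the far track lies, the direction of the move, and whether it is final, with at most $8^T$ possibilities;
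\item the lengths of the moves in order of pushing, which are $T$ positive integers with sum at most $Q$, with $\binom{\lfloor Q\rfloor}{T}\le(\mathrm eQ/T)^T$ possibilities;
\item the leads of the $T-n$ extra moves, named by destination, with at most $n^{T-n}$ possibilities.
\end{itemize}
These data allow us to replay the procedure and recover both tracks of every listed move. They also determine every lead, since a final move is led by the group whose destination is the receiving track. The final state is unique, so undoing the listed moves recovers $\pi$. As $T\ge n$, the number of permutations in question is at most
\[
2^{5T+n}\Bigl(\frac{\mathrm eQ}{T}\Bigr)^{T}n^{T-n}\le(64\,\mathrm e\,Q)^T\,n^{-n}.
\]
Take $Q=n^{2n/T}/1000$. Using $n^n\le\mathrm e^n\,n!\le\mathrm e^T\,n!$, this bound is at most
\[
(64\,\mathrm e/1000)^T\,n^n\le(64\,\mathrm e^2/1000)^T\,n!\le2^{-T}\,n!.
\]
Summing over $T\ge n$ gives at most $2^{1-n}\,n!$ exceptional permutations, as claimed.

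For (a), $T\le(2-\alpha)n$ implies $n^{2n/T}\ge n\cdot n^{\alpha/(2-\alpha)}$, and we know that $\OPT\le2n$. For (b), an optimal plan with $T$ moves satisfies $T\le\OPT\le2n$ and $n^{2n/T}<2000\,n$. For $n\ge2$, it follows that
\[
T>\frac{2n}{1+\ln2000/\ln n}=2n-O(n/\log n).
\]
Since the sweep costs at most $2n$ and $\OPT\ge T$, this completes the proof.
\end{proof}

\end{document}
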